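# How Much Noise Does the Randomization Mechanism Need? Sharp Total Variation Bounds for Gaussians in Trustworthy Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Zhang, Kang, Fan, Chen and Yang tune the randomization mechanism in federated learning by inverting a bound on the total variation distance between two Gaussians. The constant in that bound therefore multiplies the noise. We determine how far their rule can be improved. Throughout its range of validity, their variance exceeds the least feasible one by a factor between 23.6 and 28.3, and we find the best possible replacement for every privacy budget.

The underlying inequalities are sharp and apply beyond federated learning. For any two Gaussians with a common mean and $d=\|\log(\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2})\|_F$, we prove
$$\frac2\pi\arctan\sinh\frac d{\sqrt8}\ \le\ \mathrm{TV}\ \le\ 2\Phi\Big(\frac d{\sqrt8}\Big)-1 ,$$
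and both sides are optimal for every $d$. We also find the optimal constants in the Barsov–Ulyanov and Devroye–Mehrabian–Reddad inequality, and in the $L^1$–$L^2$ comparison for centered Gaussian quadratic forms.

## 1 Introduction

Data protection law often prevents organizations from pooling their records. Federated learning [3] lets them train a joint model by exchanging model information instead. That information can still reveal training examples [4], so clients distort it before release, commonly by adding Gaussian noise. Since noise harms utility, a client wants the smallest variance that meets its privacy budget.

Zhang et al. [1] reduce this choice to reaching a prescribed total variation distance $\tau$ between the original and protected parameter distributions. They use the inequality [5, 6]
$$\tfrac1{100}\min\{1,s\}\le \mathrm{TV}\big(\mathcal N(\mu_0,\Sigma_0)\,\|\,\mathcal N(\mu_0,\Sigma_1)\big)\le\tfrac32\min\{1,s\},\tag{1}$$
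where $s=\|\Sigma_0^{-1/2}\Sigma_1\Sigma_0^{-1/2}-I\|_F$. For $\Sigma_0=\mathrm{diag}(\sigma_1^2,\dots,\sigma_m^2)$ and $\tau\le1/100$, they obtain the noise variance
$$\sigma_\epsilon^2=\frac{100\,\tau}{B},\qquad B=\Big(\sum_{j=1}^m\sigma_j^{-4}\Big)^{1/2}.\tag{2}$$

Most uses of (1) need only its order of magnitude, but in (2) any slack becomes added noise. To remove the slack, one must find the covariance spectra that are hardest and easiest to distort. Our contributions are as follows.

- We find the exact range of the distance produced by Gaussian noise, for every $s$ and every dimension (Theorem 4.1).
- For arbitrary covariance pairs, we give optimal lower and upper bounds in closed form in terms of the Fisher–Rao distance (Theorem 4.2).
- We show that the optimal constants in (1) are $0.1660\ldots$ and $1$ (Theorem 4.3). We also obtain a sharp moment inequality for quadratic forms (Corollary 4.4).
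- We derive the best tuning rule based on $B$, and a sharp lower bound on the variance that any rule must use (Theorem 5.1).

## 2 Related Work

### 2.1 Tuning Protection Mechanisms

Zhang et al. [2] related Bayesian privacy leakage and utility loss to the total variation distance between unprotected and protected parameters. The paper [1] turned these relations into parameter formulas for four mechanisms. We study its formula for randomization.

### 2.2 Total Variation Distance Between Gaussians

The closest earlier result is (1), due to Barsov and Ulyanov [6] and to Devroye, Mehrabian and Reddad [5]. Arbas, Ashtiani and Liaw [7] allow unequal means and obtain the constants $1/200$ and $1/\sqrt2$ when the distance is small. Bhattacharyya, Feng and Srivastava [8] give algorithms that approximate the distance for a given pair. To our knowledge, the extremal spectra and the optimal lower constant were not known.

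### 2.3 Extremal Problems for Quadratic Forms

Bock, Diaconis, Huffer and Perlman [9], Székely and Bakirov [10], and Hallman [11] compare tail probabilities of weighted sums of gamma variables. From this literature we borrow the observation that differentiating in a weight produces the density of the sum with an extra exponential summand. In our problem the threshold also moves with the weights. We handle this through a differential equation for that density as a function of the extra summand's scale.

## 3 Preliminaries

### 3.1 Notations

We write $\Phi$ for the standard normal distribution function and $g_0,g_1,\dots$ for independent standard normal variables. Logarithms are natural.

Let $\Sigma_0,\Sigma_1$ be positive definite $m\times m$ matrices, and let $1+\lambda_1,\dots,1+\lambda_m$ be the eigenvalues of $\Sigma_0^{-1}\Sigma_1$. By an affine change of variables, the distance in (1) equals
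$$V(\lambda)=\mathrm{TV}\big(\mathcal N(0,I)\,\|\,\mathcal N(0,I+\mathrm{diag}\,\lambda)\big).$$
We set
$$\ell_j=\log(1+\lambda_j),\qquad s=\|\lambda\|_2,\qquad d=\|\ell\|_2 .$$
The Fisher–Rao distance between the two Gaussians is $d/\sqrt2$ [12]. Exchanging the Gaussians replaces $\ell$ by $-\ell$ and preserves $V$. Deleting coordinates cannot increase $V$.

Let $T_n(s)$ be the value of $V$ when $n$ entries equal $z=s/\sqrt n$ and the others vanish. The likelihood ratio test gives
$$T_n(s)=\Pr\Big[\frac{n\log(1+z)}{z}<\chi_n^2<\frac{n(1+z)\log(1+z)}{z}\Big].$$
The endpoints are $n\mp s\sqrt n/2+O(1)$, so the central limit theorem gives
$$T_n(s)\to T_\infty(s):=2\Phi(s/\sqrt8)-1 .$$

### 3.2 Threat Model

As in [1], a semi-honest server observes the protected parameter in one round. Privacy is imposed through the constraint
$$2C_1-C_2\,\mathrm{TV}(P^{\mathcal O}\|P^{\mathcal S})\le\epsilon .\tag{3}$$
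Here $P^{\mathcal O}$ and $P^{\mathcal S}$ are the original and protected distributions, common to all clients. The constants $C_1,C_2$ are given, and $\epsilon$ is the budget. The distance in (3) is called the *distortion extent*. The constraint requires it to be at least $\tau=(2C_1-\epsilon)/C_2$.

### 3.3 Protection Mechanism

The randomization mechanism has $P^{\mathcal O}=\mathcal N(\mu_0,\Sigma_0)$ and $P^{\mathcal S}=\mathcal N(\mu_0,\Sigma_0+\sigma_\epsilon^2I)$. Thus $\lambda_j=\sigma_\epsilon^2/\sigma_j^2$ and $s=B\sigma_\epsilon^2$. The objective in [1] is assumed to increase with the noise. Its optimizer is therefore the least variance satisfying (3), which we denote by $\sigma_{\rm opt}^2$.

## 4 Sharp Bounds for the Distortion Extent

### 4.1 Bounds for Additive Gaussian Noise

Adding independent centered Gaussian noise, with any covariance, makes every $\lambda_j$ nonnegative.

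**Theorem 4.1.** *For every $s>0$, the sequence $T_n(s)$ is strictly increasing in $n$. If $\lambda\in[0,\infty)^m$ and $\|\lambda\|_2=s$, then*
$$T_1(s)\le V(\lambda)\le T_m(s)<T_\infty(s).$$
*The lower bound is attained exactly when a single entry is nonzero. The bound $T_m(s)$ is attained exactly when all entries are equal.*

The proof is in Appendix B.

### 4.2 Bounds for Arbitrary Covariances

When the entries may have both signs, the exact answer has a closed form in terms of $d$.

**Theorem 4.2.** *For every $m$ and every $\lambda\in(-1,\infty)^m$,*
$$\frac2\pi\arctan\sinh\frac d{\sqrt8}\ \le\ V(\lambda)\ \le\ 2\Phi\Big(\frac d{\sqrt8}\Big)-1 .$$
*For every $d$, the lower bound is attained at $\ell=(d/\sqrt2,-d/\sqrt2)$. The upper bound is approached by $\ell_j=d/\sqrt m$ as $m\to\infty$.*

The proof is in Appendix C. We next return to the normalization of (1).

**Theorem 4.3.** *Let $c_*=T_1(1)=2\Phi(\sqrt{2\log2})-2\Phi(\sqrt{\log2})=0.1660\ldots$. For every $m$ and every $\lambda\in(-1,\infty)^m$,*
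$$c_*\min\{1,s\}\le V(\lambda)\le\min\{1,s\},$$
*and neither constant can be improved. If $s\ge1/2$, then $V(\lambda)\ge T_1(s)$.*

**Remark:** The last assertion fails for small $s$. The two-dimensional example in Theorem 4.2 has $V/s\to1/(\sqrt2\,\pi)=0.225\ldots$ as $s\to0$, while $T_1(s)/s\to1/\sqrt{2\pi e}=0.241\ldots$.

Hypercontractivity shows that the $L^1$ and $L^2$ norms of a Gaussian quadratic form are comparable [13]. Letting $d\to0$ in Theorem 4.2 gives the optimal constants in the centered case.

**Corollary 4.4.** *Every $F=\sum_{j\le m} a_j(g_j^2-1)$ with real coefficients satisfies*
$$\frac2\pi\,\|F\|_2\le \mathbb E|F|\le\sqrt{\frac2\pi}\,\|F\|_2 ,$$
*and both constants are optimal.*

Theorem 4.3 and Corollary 4.4 are proved in Appendix D.

## 5 Application to the Randomization Mechanism

**Theorem 5.1 (The Optimal Variance).** *For every $\tau\in(0,1)$ and every spectrum $\sigma_1^2,\dots,\sigma_m^2$,*
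$$2\sqrt\pi\,\tau<T_\infty^{-1}(\tau)<T_m^{-1}(\tau)\ \le\ B\sigma_{\rm opt}^2\ \le\ T_1^{-1}(\tau).$$
*The last two inequalities are optimal for each $m$, $B$ and $\tau$. If $\tau\le1/100$, then for every spectrum*
$$23.6<\frac{100\,\tau/B}{\sigma_{\rm opt}^2}<28.3 .$$

The proof is in Appendix E. Table 1 compares the resulting rules.

**Table 1.** Values of the normalized noise variance $B\sigma_\epsilon^2$.

| | Rule of [1] | Least value sufficient for all spectra | Greatest value necessary for all spectra and dimensions |
|---|---|---|---|
| Value | $100\,\tau$ | $T_1^{-1}(\tau)$ | $\sqrt8\,\Phi^{-1}\big(\frac{1+\tau}2\big)$ |
| Range | $\tau\le1/100$ | $\tau<1$ | $\tau<1$ |
| As $\tau\to0$ | $100\,\tau$ | $\sqrt{2\pi e}\,\tau\approx4.13\,\tau$ | $2\sqrt\pi\,\tau\approx3.54\,\tau$ |

**Remark:** A rule that sees only $B$, $m$ and $\tau$, and always satisfies (3), must use variance at least $T_1^{-1}(\tau)/B$. Knowing the full spectrum saves at most a further factor $T_1^{-1}(\tau)/T_\infty^{-1}(\tau)$. This factor tends to $\sqrt{e/2}=1.165\ldots$ as $\tau\to0$.

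## 6 Discussion

Theorem 5.1 concerns constraint (3) as formulated in [1]. We make no claim about how closely that constraint tracks the success of a particular attack. The results of Section 4 do not depend on it.

For entries of arbitrary sign, we determined the exact range of $V$ as a function of $d$. As a function of $s$, we determined the best linear bounds and the exact minimum for $s\ge1/2$. We did not determine the remaining parts of the two extremal curves in $s$, and we did not treat general unequal means.

## 7 Conclusion

For a given $B$, the hardest parameter distribution to distort has one direction of much smaller variance than the others, and the easiest is isotropic. These two cases fix the limits of tuning the randomization mechanism. The variance prescribed in [1] can always be divided by 23.6, and it can never be divided by 28.3.

## A Analysis for Stationary Points

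We express all partial derivatives of $V$ through one function $h$, derive a differential equation for $h$, and use it to restrict the possible extremizers.

It is useful to allow one extra coordinate carrying a mean shift. For $w\ge0$, put $\mu=\sqrt{w/2}$. Let $p$ and $q$ be the densities of $\mathcal N(0,I_{m+1})$ and $\mathcal N(\mu,1)\otimes\mathcal N(0,I+\mathrm{diag}\,\lambda)$, and let $V(\lambda,w)$ be their total variation distance. Then
$$V(\lambda,0)=V(\lambda),\qquad V(0,w)=T_\infty(\sqrt w).$$
Only Appendix C.1 uses $w>0$. In the rest of this appendix $\lambda\ne0$, and sums over $j$ omit the zero entries.

Under $q$, the variable $2\log(q/p)$ has the law of
$$Z=\sum_j(\lambda_jg_j^2-\ell_j)+2\mu g_0+\mu^2 .$$
Its mean is $\Delta=\sum_j(\lambda_j-\ell_j)+w/2>0$. For imaginary $v$ we have $\mathbb Ee^{-vZ/2}=e^{-\Lambda(v)/2}$, where
$$\Lambda(v)=\sum_j\big(\log(1+v\lambda_j)-v\ell_j\big)+\frac w2\,v(1-v).$$

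Put $f_v(z)=1/(1+vz)$, and let $Y\sim\chi_2^2$ be independent of $Z$. For real $z\ne0$, let $h(z)$ be the density of $Z+zY$ at $0$. Conditioning on $Z$, and separately applying Fourier inversion with $v=-2\mathrm it$, gives
$$h(z)=\frac1{2|z|}\,\mathbb E\big[e^{-|Z|/(2|z|)}\mathbf 1\{zZ<0\}\big]=\frac1{2\pi}\int_{\mathbb R}e^{-\Lambda(v)/2}f_v(z)\,dt.\tag{4}$$

Since $Z$ takes both signs with positive probability, $h(z)>0$. The last integrand and its $z$-derivative are $O((1+|t|)^{-3/2})$, locally uniformly in $z\ne0$ and $\lambda\ne0$. Hence $h$ and $h'$ are jointly continuous in $(z,\lambda)$ there. If $w>0$, the integrand has Gaussian decay. In that case $h$ is smooth on all of $\mathbb R$, and $h(0)$ is the density of $Z$ at $0$.

**Lemma A.1.** *For $\lambda_j\ne0$ and for $w>0$, respectively,*
$$\frac{\partial V}{\partial\lambda_j}=\frac{\lambda_j}{1+\lambda_j}\,h(\lambda_j),\qquad \frac{\partial V}{\partial w}=\frac{h(0)}2 .$$

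*Proof.* We have $V=\int(q-p)_+$, and the set $\{q=p\}$ is null. By dominated convergence, $V$ is continuously differentiable in $(\lambda,\mu)$, with $\partial V=\int_{\{q>p\}}\partial q$. Thus
$$\frac{\partial V}{\partial\lambda_j}=\frac{\mathbb E[(g_j^2-1)\mathbf 1\{Z>0\}]}{2(1+\lambda_j)} .$$
Weighting the $\chi_1^2$ law by its argument gives the $\chi_3^2$ law. The numerator is therefore $\Pr[Z+\lambda_jY>0]-\Pr[Z>0]$. Since $\Pr[Y>y]=e^{-y/2}$, this equals $2\lambda_jh(\lambda_j)$ by (4).

Similarly, Gaussian integration by parts gives $\partial V/\partial\mu=\mathbb E[g_0\mathbf 1\{Z>0\}]=2\mu h(0)$. Now use $w=2\mu^2$. ∎

Write $f[x,y]=(f(x)-f(y))/(x-y)$, with $f[x,x]=f'(x)$. Define the linear operator
$$\mathcal Lf(z)=2z^2f'(z)+(\Delta+2z)f(z)+\sum_j\lambda_j^2f[z,\lambda_j]+w\,f[z,0],$$
where the last term is omitted if $w=0$.

**Lemma A.2.** *We have $\mathcal Lh(z)=0$ for $z\ne0$, and also for $z=0$ if $w>0$.*

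*Proof.* Direct computation gives
$$f_v[z,y]=-\frac v{(1+vz)(1+vy)},\qquad \Lambda'(v)=\Delta-\sum_j\frac{v\lambda_j^2}{1+v\lambda_j}-wv .$$
Hence
$$\mathcal Lf_v(z)=\frac{\Lambda'(v)}{1+vz}+\frac{2z}{(1+vz)^2}.\tag{5}$$
Equivalently,
$$e^{-\Lambda(v)/2}\mathcal Lf_v(z)=-2\,\partial_v\big(e^{-\Lambda(v)/2}f_v(z)\big).$$
Apply $\mathcal L$ under the integral in (4). The result is the integral of the derivative of a function that vanishes at both ends of the imaginary axis, so it is zero. The case $z=0$ follows by continuity. ∎

We consider two constraints. Each assigns a *mass* to every entry and has an associated positive function $k$ on $(-1,\infty)$.

**Fixed $s$.** Here $w=0$, the mass is $\lambda_j^2$, and $k(z)=1+z$. We have
$$\mathcal Lk(z)=4z^2+2z+\Delta(1+z)+s^2 .\tag{6}$$
This is positive for $z\ge0$. Since $4z^2+2z\ge-1/4$, it is positive for all $z>-1$ when $s\ge1/2$.

**Fixed $d$.** The mass is $\ell_j^2$, and $k(z)=\log(1+z)/z=\int_0^1f_v(z)\,dv$. On $[0,1]$, the function $\Lambda$ is concave and vanishes at both endpoints, so it is nonnegative. Integrating (5) by parts gives
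$$\mathcal Lk(z)=z\int_0^1\frac{\Lambda(v)+2}{(1+vz)^2}\,dv ,\tag{7}$$
which has the sign of $z$.

In both cases put $G=h/k$. By Lemma A.1, the derivative of $V$ with respect to the mass of a nonzero entry $\lambda_j$, keeping its sign fixed, is $G(\lambda_j)/2$.

Call $\lambda$ *stationary* if $G$ takes one value $\kappa>0$ at all nonzero entries. Mass can be moved in either direction between two nonzero entries. Hence every extremizer at fixed total mass is stationary, with or without the restriction $\lambda\ge0$.

**Lemma A.3.** *Let $\lambda$ be stationary and put $u=h-\kappa k$, so that $u$ vanishes at every nonzero entry.*

1. *If $z\in(-1,\infty)\setminus\{0\}$ is a zero of $u$ and occurs $n\ge0$ times in $\lambda$, then*
$$(2+n)z^2u'(z)=-\kappa\,\mathcal Lk(z)+\frac{w\,u(0)}z ,\tag{8}$$
*where the last term is omitted if $w=0$.*
2. *If $u'$ has the same strict sign at all zeros of $u$ in an interval not containing $0$, then $u$ has at most one zero in that interval.*
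3. *If a nonzero entry $z$ is repeated and $zu'(z)<0$, then $\lambda$ is not a minimizer.*

*Proof.* Lemma A.2 gives $\mathcal Lu=-\kappa\mathcal Lk$. At a zero $z$, the divided difference $u[z,\lambda_j]$ equals $u'(z)$ if $\lambda_j=z$ and vanishes otherwise. This proves part 1.

In part 2 the zeros are isolated, and two consecutive simple zeros have derivatives of opposite signs.

For part 3, suppose $\lambda_i=\lambda_j=z$ and move mass $\eta$ from entry $j$ to entry $i$. Then $dV/d\eta=(G(\lambda_i)-G(\lambda_j))/2$, evaluated at the perturbed vector. For $\eta>0$, the difference $\lambda_i-\lambda_j$ has the sign of $z$. At $\eta=0$ we have $G'(z)=u'(z)/k(z)$. Joint continuity of $G'$ therefore gives $dV/d\eta<0$ for small $\eta>0$. ∎

## B Analysis for Theorem 4.1

Fix $s>0$. At a stationary point, (6) and (8) give $u'(z)<0$ at every positive zero of $u$. By Lemma A.3, all positive entries are equal. Every extremizer on the compact set $\{\lambda\ge0:\|\lambda\|_2=s\}$ therefore has $n$ equal nonzero entries for some $n\le m$, and its value is $T_n(s)$. It remains to prove $T_n(s)<T_{n+1}(s)$.

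Consider the path
$$\lambda=(\underbrace{a,\dots,a}_{n},b),\qquad na^2+b^2=s^2,\qquad 0\le b\le a .$$
For $0<b<a$, the derivative of $V$ with respect to $b^2$ is $(G(b)-G(a))/2$. It never vanishes, because otherwise $\lambda$ would be stationary with two distinct positive entries. It therefore has constant sign.

The endpoint $b=a$ is stationary, so $G'(a)<0$ there. By joint continuity, $G(b)>G(a)$ near this endpoint. Thus $V$ increases strictly along the path, from $T_n(s)$ to $T_{n+1}(s)$. ∎

## C Analysis for Theorem 4.2

We assume $d>0$ and use the constraint with masses $\ell_j^2$.

### C.1 The Upper Bound

Fix $w_0>0$ and maximize $V(\lambda,w)$ over the compact set
$$\|\ell\|_2^2+w=d^2+w_0,\qquad w\ge w_0 .$$
Suppose that a maximizer has a nonzero entry $z_0$. Then $\lambda$ is stationary. Moving mass from that entry to $w$ cannot increase $V$, and $k(0)=1$, so Lemma A.1 gives $u(0)\le0$.

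By (7) and (8), every zero $z\ne0$ of $u$ satisfies $zu'(z)<0$. Hence $z_0$ is the only zero on its side of the origin, and $u>0$ strictly between $0$ and $z_0$. As $u$ is smooth and $u(0)\le0$, we get $u(0)=0$.

Evaluating $\mathcal Lu=-\kappa\mathcal Lk$ at $z=0$ now gives $wu'(0)=0$. Thus $u(z)=\frac12u''(0)z^2+O(z^3)$. Comparing the terms of order $z$ in the same equation gives
$$\frac w2\,u''(0)=-\kappa\int_0^1(\Lambda(v)+2)\,dv<0 .$$
So $u<0$ on both sides of the origin, close to it. This is a contradiction.

The maximizer therefore has $\lambda=0$. For any $\lambda$ with $\|\ell\|_2=d$, it follows that
$$V(\lambda)\le V(\lambda,w_0)\le T_\infty\big(\sqrt{d^2+w_0}\big).$$
Letting $w_0\to0$ proves the bound.

For sharpness, take $\ell_j=d/\sqrt m$. Then $\lambda_j\ge d/\sqrt m$, so Lemma A.1 gives $V(\lambda)\ge T_m(d)$, which tends to $T_\infty(d)$. ∎

### C.2 A One-Dimensional Inequality

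From now on $w=0$. Let $X=\sum_j\lambda_jg_j^2$ and $c=\sum_j\ell_j$. Adding $\eta$ to every $\ell_j$ multiplies the second covariance by $e^\eta$. The original set $\{q>p\}$ then has probability $\Pr[e^\eta X>c]$. As in Lemma A.1, we may keep this set fixed when differentiating. Hence
$$\sum_j\frac{\partial V}{\partial\ell_j}=c\,p_X(c)\tag{9}$$
whenever the density $p_X$ of $X$ is continuous at $c$.

For $t>0$, let $V_1(t)=T_1(e^t-1)$ and $\nu=V_1'$. The density of $ag_1^2$ is $\rho_a(x)=(2\pi ax)^{-1/2}e^{-x/(2a)}$ for $x>0$. By (9),
$$\nu(t)=t\,\rho_a(t),\qquad a=e^t-1 .\tag{10}$$

**Lemma C.1.** *The function $\nu$ decreases from $\nu_0=1/\sqrt{2\pi e}$ to $0$, and*
$$\sqrt2\,\pi\,\nu(t)\ge\cos\big(\tfrac\pi2V_1(t)\big).$$

*Proof.* Put $x=t/2$ and define
$$S(x)=\log\frac{\sinh x}x,\qquad \Psi(x)=x\coth x-1,\qquad A=S+\Psi .$$
Since $t/a=xe^{-x}/\sinh x=x\coth x-x$, equation (10) becomes $\nu(t)=\nu_0e^{-A(x)/2}$. Differentiating $A$ twice gives
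$$A''(x)=\frac1{\sinh^2x}\Big(\frac{\sinh^2x}{x^2}-1+2\Psi(x)\Big).$$
The power series of $\sinh^2x$ and the partial fraction expansion of $\coth x$ give
$$\frac{\sinh^2x}{x^2}-1\ge\frac{x^2}3+\frac{2x^4}{45},\qquad \Psi(x)=\sum_{n\ge1}\frac{2x^2}{\pi^2n^2+x^2}\ge\frac{x^2}3-\frac{x^4}{45}.$$
Hence $A''\ge x^2/\sinh^2x=e^{-2S}$. The function $S$ is convex with $S(0)=0$, so $\Psi=xS'\ge S$. Therefore $A''\ge e^{-A}$.

Since $A(0)=A'(0)=0$, we have $A'>0$ for $x>0$ and $A\to\infty$. This proves the first claim. Moreover, $\frac12(A')^2+e^{-A}$ is nondecreasing, so it is at least $1$. As $\nu'/\nu=-A'/4$, this says
$$-\nu'\ge\frac{\nu}{\sqrt8}\sqrt{1-\nu^2/\nu_0^2}.$$
Dividing by the square root and integrating from $t$ to $\infty$ gives
$$1-V_1(t)\le\sqrt8\,\nu_0\arcsin\big(\nu(t)/\nu_0\big).$$

Put $\theta=\frac\pi2(1-V_1(t))$ and $\gamma=\sqrt2\,\pi\nu_0=\sqrt{\pi/e}>1$. The last inequality reads $\theta/\gamma\le\arcsin(\nu(t)/\nu_0)$. By concavity of the sine on $[0,\pi/2]$,
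$$\sqrt2\,\pi\,\nu(t)\ge\gamma\sin(\theta/\gamma)\ge\sin\theta=\cos\big(\tfrac\pi2V_1(t)\big).\qquad∎$$

### C.3 The Lower Bound

By appending a zero entry if necessary, assume $m\ge2$. Take a minimizer of $V$ on the sphere $\|\ell\|_2=d$. By (7) and (8), we have $zu'(z)<0$ at every zero $z\ne0$ of $u$. Parts 2 and 3 of Lemma A.3 show that the minimizer has at most one positive entry and at most one negative entry, counted with multiplicity.

After reordering, and replacing $\ell$ by $-\ell$ if necessary, it suffices to treat
$$\ell=(\alpha+\beta,\ \alpha-\beta),\qquad 0\le\alpha\le\beta .$$
Fix $\beta>0$ and write $W(\alpha)$ for the value of $V$. Put $r=\sqrt{\alpha^2+\beta^2}$, so that $d/\sqrt8=r/2$.

At $\alpha=0$, the set $\{q>p\}$ is a double cone. Since $g_2/g_1$ is a standard Cauchy variable,
$$W(0)=\frac2\pi\big(\arctan e^{\beta/2}-\arctan e^{-\beta/2}\big)=\frac2\pi\arctan\sinh\frac\beta2 .\tag{11}$$
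This is the claimed equality case.

For $0<\alpha<\beta$, put $t=\alpha+\beta$, $a=e^t-1$ and $b=1-e^{\alpha-\beta}$. Then $X=ag_1^2-bg_2^2$ and $c=2\alpha$. Since $b\le\beta-\alpha$, we have $c+b\le t$. The density $\rho_a$ is convex and decreasing on $(0,\infty)$, so Jensen's inequality and (10) give
$$p_X(c)=\mathbb E\,\rho_a(c+bg_2^2)\ge\rho_a(c+b)\ge\rho_a(t)=\frac{\nu(t)}t .$$

We also have $t\le\sqrt2\,r$ and $W(\alpha)\ge V_1(t)$. By (9) and Lemma C.1,
$$W'(\alpha)\ge\frac{2\alpha}t\,\nu(t)\ge\frac\alpha{\pi r}\cos\big(\tfrac\pi2W(\alpha)\big).$$
Equivalently,
$$\frac{\partial}{\partial\alpha}\operatorname{arsinh}\tan\big(\tfrac\pi2W(\alpha)\big)\ge\frac\alpha{2r}=\frac{\partial}{\partial\alpha}\,\frac r2 .$$
By (11), the two functions being differentiated agree at $\alpha=0$. Integrating, and using continuity at $\alpha=\beta$, gives $W(\alpha)\ge\frac2\pi\arctan\sinh(r/2)$ on $[0,\beta]$. ∎

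## D Analysis for Theorem 4.3 and Corollary 4.4

**The lower bound for $s\ge1/2$.** The function $V$ attains its minimum on $\{\lambda\in(-1,\infty)^m:\|\lambda\|_2=s\}$, because $V\to1$ when any entry tends to $-1$. Take a minimizer. By (6) and (8), we have $u'(z)<0$ at every zero $z\ne0$ of $u$.

Suppose that the minimizer has entries $-b<0<a$. By Lemma A.3,
$$u<0\ \text{ on }(-b,0),\qquad u>0\ \text{ on }(0,a).\tag{12}$$

The density of $Z=X-c$ has a two-sided limit in $[0,\infty]$ at $0$. If there are at least three nonzero entries, this holds because the characteristic function is integrable. If there are exactly two, then $p_X(x)$ equals $\mathbb E\rho_a(x+bg_2^2)$ for $x>0$ and $\mathbb E\rho_b(-x+ag_1^2)$ for $x<0$. This function is continuous away from $0$ and tends to $+\infty$ on both sides of $0$, so the limit again exists.

By (4), $h(z)$ averages this density against an exponential kernel that concentrates at $0$ as $z\to0$. So $u$ also has a two-sided limit at $0$, and (12) forces that limit to be zero. The equation $\mathcal Lu=-\kappa\mathcal Lk$ then gives
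$$2z^2u'(z)\to-\kappa(\Delta+s^2)\ne0\qquad(z\to0).$$
This makes $u$ unbounded near $0$, a contradiction.

The nonzero entries therefore have one sign. If they are positive, Theorem 4.1 gives $V\ge T_1(s)$. If they are negative, exchange the two Gaussians. Each entry becomes $-\lambda_j/(1+\lambda_j)\ge|\lambda_j|$, and Theorem 4.1 again gives $V\ge T_1(s)$.

By Lemma C.1, $T_1(s)=V_1(\log(1+s))$ is increasing and concave. Hence $T_1(s)\ge c_*\min\{1,s\}$. The example $m=1$, $\lambda_1=1$ shows that $c_*$ is optimal.

**The lower bound for $0<s\le1/2$.** Concavity of the logarithm gives
$$|\ell_j|\ge\log(1+|\lambda_j|)\ge|\lambda_j|\,\frac{\log(1+s)}s ,$$
so $d\ge\log(1+s)$. By Theorem 4.2,
$$V(\lambda)\ge\frac2\pi\arctan\sinh\frac{\log(1+s)}{\sqrt8}.$$
The right side is concave in $s$, vanishes at $0$, and equals $0.0909\ldots$ at $s=1/2$. Thus $V(\lambda)\ge0.18\,s>c_*s$.

**The upper bound.** The standard inequality $V^2\le1-(\int\sqrt{pq})^2$ gives
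$$V^2\le1-\prod_j\Big(1-\frac{\lambda_j^2}{(2+\lambda_j)^2}\Big)^{1/2}\le\sum_j\frac{\lambda_j^2}{(2+\lambda_j)^2}\le s^2 .$$
Also $V\le1$. When $m=1$ and $\lambda_1\to-1$, both $V$ and $s$ tend to $1$, so the constant is optimal. ∎

**Proof of Corollary 4.4.** Take $\lambda=\eta a$ and let $\eta\downarrow0$. Differentiating the density in $L^1$ gives $V(\eta a)/\eta\to\frac14\mathbb E|F|$. Also $d/\eta\to\|a\|_2=\|F\|_2/\sqrt2$. Dividing the inequalities of Theorem 4.2 by $\eta$ and passing to the limit proves both bounds.

The form $g_1^2-g_2^2$ has the law of $2g_1g_2$ and attains the lower bound. Equal coefficients approach the upper bound as $m\to\infty$, by the central limit theorem and uniform integrability. ∎

## E Analysis for Theorem 5.1

By Lemma A.1, the distortion extent increases strictly and continuously from $0$ to $1$ as $\sigma_\epsilon^2$ grows. It therefore equals $\tau$ at $\sigma_{\rm opt}^2$. With $s=B\sigma_{\rm opt}^2$, Theorem 4.1 gives
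$$T_1(s)\le\tau\le T_m(s).$$
Also $T_m(x)<T_\infty(x)<x/(2\sqrt\pi)$ for all $x>0$. Inverting these increasing functions proves the chain of inequalities.

For any unit vector $y$ with positive entries, the spectrum $\sigma_j^2=1/(By_j)$ has the prescribed value of $B$ and gives $\lambda=sy$. Equal entries yield $B\sigma_{\rm opt}^2=T_m^{-1}(\tau)$. For any $s'<T_1^{-1}(\tau)$, continuity gives $V(s'y)<\tau$ when $y$ is close enough to $(1,0,\dots,0)$, and then $B\sigma_{\rm opt}^2>s'$. Both bounds are therefore optimal.

Finally, direct evaluation gives $T_1(0.0423)=0.01002\ldots>1/100$. Since $T_1$ is concave, $T_1^{-1}(\tau)\le4.23\,\tau$ for all $\tau\le1/100$. Hence
$$23.6<\frac{100}{4.23}\le\frac{100\,\tau}{B\sigma_{\rm opt}^2}<\frac{100}{2\sqrt\pi}<28.3 .\qquad∎$$
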